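# Learning sparse filters from short trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear regression in which the covariate consists of the last $d$ values of a scalar time series, so that the design matrix is Toeplitz. We prove that this design satisfies a restricted eigenvalue condition at sparsity $s$ as soon as the trajectory has length $T\gtrsim s\log d$, and that this order cannot be improved. The result holds for all $1\le s\le d$ and for every sub-Gaussian linear process whose spectral density is bounded above and below. Earlier bounds lose additional logarithmic or polynomial factors, even for Gaussian white noise. As a consequence, the Lasso identifies sparse impulse responses and sparse autoregressions at the iid rate after a burn-in time of order $s\log d$. This can be far shorter than the mixing time of the covariates.

## 1 Introduction

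Let $\{U_t\}$ be a scalar time series, and suppose that we observe
$$Y_t=\langle\theta_\star,X_t\rangle+W_t,\qquad X_t=(U_t,U_{t-1},\dots,U_{t-d+1}),\qquad t=0,\dots,T-1, \tag{1.1}$$
where $\theta_\star$ has at most $s$ nonzero entries. If $U$ is an input signal, this is the problem of identifying a sparse channel or impulse response. If $Y_t=U_{t+1}$, it is an autoregression with a few relevant but possibly long delays.

For independent sub-Gaussian covariates, $T\gtrsim s\log d$ samples give a *restricted eigenvalue* condition, and the Lasso then has squared error of order $s\log d/T$. In (1.1), however, covariates less than $d$ steps apart share coordinates. When $T<d$, the whole sample lies within one mixing time, and no two of its rows are independent.

Whether $s\log d$ samples still suffice has, to our knowledge, been open since the first analyses of Toeplitz designs. For white noise, the requirement has been lowered from $s^2\log d$ [14] to $(s\log d)^{3/2}$ [25], $s\log^2s\log^2d$ [18] and $s\log^2s\log d$ [15].

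**Contributions.** We settle the question. Informally, Theorem 4.1 states that
$$T\gtrsim s\log d\quad\Longrightarrow\quad\frac1T\sum_{t=0}^{T-1}\langle X_t,x\rangle^2\gtrsim\|x\|_2^2\ \text{ whenever }\ \|x\|_1\le\sqrt s\,\|x\|_2 .$$
Theorem 4.2 shows that this conclusion fails when $T$ is a small multiple of $s\log d$. Section 6 derives guarantees for the Lasso and for $\ell_1$-minimization.

## 2 Related work

**Sparse recovery with Toeplitz designs.** The bounds quoted above establish the two-sided restricted isometry property, and those of [15, 18, 25] allow arbitrary sampling times. Mendelson, Rauhut and Ward [24] take a one-sided route and reach $s\log(ed/s)$ samples. They need randomly chosen sampling times and $s\lesssim\sqrt{d/\log d}$. For larger $s$ they incur extra logarithms, whose removal they leave open. Recovery guarantees for one fixed vector [16] do not give a restricted eigenvalue condition. For autoregressions, Kazemipour et al. [17] require $T\gtrsim s\sqrt{d\log d}$, and they state the bound $s\log^2d$ for white noise.

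**Learning from dependent data.** The use of one-sided estimates in regression is due to Mendelson [23]. As in Simchowitz et al. [26] and Ziemann and Tu [28], our risk bound combines such an estimate with a martingale bound on the noise. The Gaussian deviation bounds of Basu and Michailidis [2] depend on the spectral density of the vector process $\{X_t\}$. In model (1.1), that density can be of order $s$ in $s$-sparse directions.

**Spectra of concentrated functions.** Our proof encodes the large Fourier coefficients of a function with small $L^1$ norm. This is related to Talagrand's theorem on selecting characters [27], which carries a $\log\log$ factor that we cannot afford. We use the following known ideas:

- the $p$-norm perceptron [13];
- a potential shared across scales, as in the work of Burstein, Iosevich and Krause on sampled orthonormal systems [4, 5];
- small spanning sets for large spectra [6];
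- the scaling of Barthe [1] and Forster [8], used as by Dvir, Saraf and Wigderson [7] to turn linear relations into correlated pairs;
- offset processes [20].

## 3 Problem formulation

Write $e(\vartheta)=\exp(2\pi i\vartheta)$, and $\hat x(\vartheta)=\sum_jx_je(-j\vartheta)$ for a sequence $x$. Vectors in $\mathbb R^d$ are indexed from $0$. The letters $C,c$ and the symbol $\lesssim$ refer to absolute constants unless stated otherwise.

**Assumption 3.1.** $U_t=\sum_{l\in\mathbb Z}h_l\xi_{t-l}$, where $h$ is real and square summable. The $\xi_l$ are iid with mean zero, variance one and $\mathbf E\exp(\xi_l^2/K^2)\le2$. Moreover, $0<\mu\le|\hat h|^2\le M$ almost everywhere.

No mixing condition is imposed. The directions of interest are
$$\mathcal K_s=\{x\in\mathbb R^d:\|x\|_2=1,\ \|x\|_1\le\sqrt s\}.$$

For functions on $\mathbb Z_N$, norms, inner products and the average $\mathbb E_j$ refer to the uniform probability measure. We put $\chi_\omega(j)=e(j\omega/N)$ and $\hat f(\omega)=\langle f,\chi_\omega\rangle$.

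## 4 Results

**Theorem 4.1.** *Under Assumption 3.1, there are $C,c>0$ depending only on $K^2M/\mu$ for which the following holds. If $1\le s\le d$ and $T\ge Cs\log(2d)$, then with probability at least $1-e^{-cT/s}$,*
$$\inf_{x\in\mathcal K_s}\frac1T\sum_{t=0}^{T-1}\langle X_t,x\rangle^2\ge\frac\mu{32}.$$

The sample size is sharp, even if one accepts an arbitrarily small constant in place of $1/32$.

**Theorem 4.2.** *Let the $U_t$ be iid standard Gaussian. For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,s_\varepsilon>0$ such that, if $s_\varepsilon\le s\le d$ is an integer and $T\le c_\varepsilon s\log(2d)$, then with probability at least $1/2$,*
$$\inf_{x\in\mathcal K_s}\frac1T\sum_{t=0}^{T-1}\langle X_t,x\rangle^2\le\varepsilon .$$

For independent Gaussian rows the threshold is $s\log(ed/s)$. Dependence therefore costs only a constant factor when $s\le d^{0.99}$. In general it replaces $\log(ed/s)$ by $\log d$.

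## 5 Proof techniques

For a fixed $x$ whose spectrum lies in a narrow band, the desired inequality can fail with probability $e^{-O(T/s)}$. A union bound over supports therefore needs $T\gtrsim s^2\log d$. We instead take a union bound over coarse descriptions of the spectrum of $x$. Since only a lower bound is needed, we may discard the frequencies that are expensive to describe.

**Spectral profiles.** Put $N=\lceil T/2\rceil$ and $L=N/s$. Let $b_j=N^{-1/2}\mathbf 1_{[j,j+N)}\in\mathbb R^{d+N}$. For $\omega\in\mathbb Z_N$ define
$$\psi_\omega x=N^{-1/2}\sum_jx_j\,e(-j\omega/N)\,b_j,\qquad p_\omega(x)=\|\psi_\omega x\|_2 .$$
The $\psi_\omega x$ are the Fourier coefficients of the vector-valued function $\mathbf f(j)=\sqrt N\sum_{j'\equiv j}x_{j'}b_{j'}$ on $\mathbb Z_N$. The vectors $b_{j'}$ within one residue class are orthonormal. Hence, for $x\in\mathcal K_s$,
$$\sum_\omega p_\omega(x)^2=\mathbb E_j\|\mathbf f(j)\|_2^2=1,\qquad \max_\omega p_\omega(x)\le\mathbb E_j\|\mathbf f(j)\|_2\le L^{-1/2}. \tag{5.1}$$

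**Short descriptions.** Fix the scales $u_k=2^{-k}L^{-1/2}$ for $0\le k\le J=\lceil\log_2N\rceil$.

**Definition 5.1.** A *message* is a tuple $m=(m_0,\dots,m_J)$ of binary strings. Its *cost* is $\sum_ku_k^2(|m_k|+1)$. A *decoder* is a fixed map on messages whose $k$-th output depends only on $m_0,\dots,m_k$.

With self-delimiting codes, several messages can be merged level by level, at a cost at most a constant times the sum of their costs. Put
$$Q_0=\frac{\log(2N)}L+L^{-1/4}.$$

**Proposition 5.1 (Containers).** *Let $\varepsilon\in(0,1)$ and $L\ge\max\{L_0(\varepsilon),\log(2N)\}$. There is a decoder with the following property. Let $f:\mathbb Z_N\to\mathbb R$ satisfy $\|f\|_2\le1$ and $\|f\|_1\le L^{-1/2}$, and put $S_k=\{\omega:u_k\le|\hat f(\omega)|<2u_k\}$. Then some message of cost at most $C_\varepsilon Q_0$ yields sets $\mathcal C_k\subset\mathbb Z_N$ with*
$$|\mathcal C_k|\le L^{100}u_k^{-2},\qquad\sum_k\sum_{\omega\in S_k\setminus\mathcal C_k}|\hat f(\omega)|^2\le\varepsilon .$$

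This is the central step. The containers are too large by a power of $L$, but they lower the price of naming a frequency from $\log N$ bits to $O(\log L)$ bits on average. A perceptron can then trim them cheaply.

**Proposition 5.2 (Envelopes).** *There are absolute constants $\Lambda,L_0$ such that, for $L\ge\max\{L_0,\log(2N)\}$, some decoder has the following property. Every $x\in\mathcal K_s$ has a message of cost $\lesssim Q_0$ that yields disjoint sets $A_0,\dots,A_J$, with union $A(x)$, satisfying*
$$p_\omega(x)\le\Lambda u_k\ \text{ on }A_k,\qquad\sum_ku_k^2|A_k|\le4,\qquad\sum_{\omega\notin A(x)}p_\omega(x)^2\le\frac1{60}.$$

**Concentration on the retained frequencies.** Fix one such message for each $x$. Let $g_\omega$, $\omega\in\mathbb Z_N$, be independent complex vectors whose real and imaginary parts are independent standard Gaussian vectors. Put $y_\omega(x)=g_\omega^{\mathsf T}\psi_\omega x$ and
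$$D=\sup_{x\in\mathcal K_s}\Big|\sum_{\omega\in A(x)}\big(|y_\omega(x)|^2-2p_\omega(x)^2\big)\Big| .$$

**Proposition 5.3.** *For every $\delta>0$ there is $C_\delta$ such that $L\ge C_\delta\log(2dN)$ implies $\mathbf ED\le\delta$.*

Theorem 4.1 follows by comparing the windowed Fourier transform of $t\mapsto\langle X_t,x\rangle$ with the independent variables $y_\omega(x)$.

## 6 System identification with sparse parameters

Suppose that, for some filtration, $X_t$ is $\mathcal F_{t-1}$-measurable, $W_t$ is $\mathcal F_t$-measurable, and $\mathbf E[e^{aW_t}\mid\mathcal F_{t-1}]\le e^{a^2\sigma^2/2}$ for all real $a$. The Lasso $\hat\theta$ minimizes $\frac1{2T}\sum_t(Y_t-\langle\theta,X_t\rangle)^2+\lambda\|\theta\|_1$. In this section $C,c$ depend only on $K^2M/\mu$.

**Corollary 6.1.** *Let Assumption 3.1 hold, let $T\ge Cs\log(2d)$ and $\delta\in(0,1)$, and take $\lambda=C_0K\sigma\sqrt{M\log(2d/\delta)/T}$ with $C_0$ a large absolute constant. With probability at least $1-\delta-2e^{-cT/s}$,*
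$$\|\hat\theta-\theta_\star\|_2^2\lesssim\frac{K^2M}{\mu^2}\cdot\frac{\sigma^2s\log(2d/\delta)}T .$$

For an impulse response driven by white noise, $\mu=M=1$. For a stationary autoregression $U_{t+1}=\langle\theta_\star,X_t\rangle+\xi_{t+1}$ with $\|\theta_\star\|_1\le\rho<1$, the setting of [17], one may take $\mu=1/4$ and $M=(1-\rho)^{-2}$.

**Corollary 6.2.** *Let Assumption 3.1 hold, let $T\ge Cs\log(2d)$, and let $\mathbf X$ have rows $X_t$. With probability at least $1-e^{-cT/s}$, the following holds for all $\theta\in\mathbb R^d$, $\eta\ge0$ and $\mathbf y$ with $\|\mathbf y-\mathbf X\theta\|_2\le\eta$. Every minimizer $\theta^\sharp$ of $\|z\|_1$ subject to $\|\mathbf y-\mathbf Xz\|_2\le\eta$ satisfies*
$$\|\theta^\sharp-\theta\|_2\lesssim s^{-1/2}\min_{\|z\|_0\le s}\|\theta-z\|_1+\frac\eta{\sqrt{\mu T}} .$$

## 7 Conclusion

The restricted eigenvalue threshold of a Toeplitz design is of order $s\log d$ at every sparsity level. Our argument uses consecutive sampling times, and we have not optimized the dependence of its constants on $K^2M/\mu$. We do not know whether the same threshold holds for an arbitrary fixed set of sampling times.

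## References

1. F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
2. S. Basu, G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 2015.
3. P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.
4. W. Burstein, A. Iosevich, B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.
5. W. Burstein, A. Iosevich, B. Krause. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025.
6. M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 2002.
7. Z. Dvir, S. Saraf, A. Wigderson. Breaking the quadratic barrier for 3-LCCs over the reals. *STOC*, 2014.
8. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
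9. S. Foucart, A. Pajor, H. Rauhut, T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity*, 2010.
10. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
11. A. Garnaev, E. Gluskin. On widths of the Euclidean ball. *Soviet Math. Dokl.*, 1984.
12. C. Gentile. The robustness of the $p$-norm algorithms. *Mach. Learn.*, 2003.
13. A. Grove, N. Littlestone, D. Schuurmans. General convergence results for linear discriminant updates. *Mach. Learn.*, 2001.
14. J. Haupt, W. Bajwa, G. Raz, R. Nowak. Toeplitz compressed sensing matrices with applications to sparse channel estimation. *IEEE Trans. Inf. Theory*, 2010.
15. M. Huang, Y. Pang, Z. Xu. Improved bounds for the RIP of subsampled circulant matrices. Preprint, 2018.
16. D. James, H. Rauhut. Nonuniform sparse recovery with random convolutions. *SampTA*, 2015.
17. A. Kazemipour, S. Miran, P. Pal, B. Babadi, M. Wu. Sampling requirements for stable autoregressive estimation. *IEEE Trans. Signal Process.*, 2017.
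18. F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. *CPAM*, 2014.
19. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
20. T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
21. A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
22. V. de la Peña, E. Giné. *Decoupling*. Springer, 1999.
23. S. Mendelson. Learning without concentration. *COLT*, 2014.
24. S. Mendelson, H. Rauhut, R. Ward. Improved bounds for sparse recovery from subsampled random convolutions. *Ann. Appl. Probab.*, 2018.
25. H. Rauhut, J. Romberg, J. Tropp. Restricted isometries for partial random circulant matrices. *ACHA*, 2012.
26. M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht. Learning without mixing. *COLT*, 2018.
27. M. Talagrand. Selecting a proportion of characters. *Israel J. Math.*, 1998.
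28. I. Ziemann, S. Tu. Learning with little mixing. *NeurIPS*, 2022.

## A Proof of Theorem 4.1

**Lemma A.1.** *Let $Z$ be a finite-dimensional real random vector that is linear in $(\xi_l)$. Let $y$ be a centered Gaussian vector with $\operatorname{Cov}Z\preceq\operatorname{Cov}y$. For every bounded family of symmetric matrices $H$ and every $r\ge1$,*
$$\Big\|\sup_H|Z^{\mathsf T}HZ-\mathbf EZ^{\mathsf T}HZ|\Big\|_{L^r}\lesssim K^2\Big\|\sup_H|y^{\mathsf T}Hy-\mathbf Ey^{\mathsf T}Hy|\Big\|_{L^r}.$$

*Proof.* Truncating the series for $Z$ decreases its covariance, and the truncations converge in every $L^r$. So assume $Z=B\xi$ with $\xi$ finite. Define the seminorm $\mathcal N(V)=\sup_H|\operatorname{tr}(B^{\mathsf T}HBV)|$, and write $[V]=\|\mathcal N(V)\|_{L^r}$. Let $g,g'$ be independent standard Gaussian vectors.

Decoupling [22] bounds the off-diagonal part of $\xi\xi^{\mathsf T}$ by four times that of $\xi\xi'^{\mathsf T}$, where $\xi'$ is an independent copy. For every seminorm, the $L^r$ norm of $\|\xi\|$ is at most $CK$ times that of $\|g\|$ [18, Theorem 2.3]. Applying this twice gives $[\operatorname{off}(\xi\xi^{\mathsf T})]\lesssim K^2[\operatorname{off}(gg'^{\mathsf T})]$.

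For the diagonal, symmetrize and note that $\mathbf P(\xi_l^2>2K^2t)\le C\,\mathbf P(|g_lg_l'|>t)$ for all $t>0$. For independent symmetric coefficients, such tail domination implies domination of the $L^r$ norms of vector-valued sums, up to the factor $C$ [19, Lemma 4.6]. Thus $[\operatorname{diag}(\xi\xi^{\mathsf T})-I]\lesssim K^2[\operatorname{diag}(gg'^{\mathsf T})]$.

The diagonal of $gg'^{\mathsf T}$ is its conditional expectation given $(g_lg_l')_l$. Hence both Gaussian terms are at most $2[gg'^{\mathsf T}]$. Polarization with $(g\pm g')/\sqrt2$ gives $[gg'^{\mathsf T}]\le[gg^{\mathsf T}-I]$. Finally, $y$ has the law of $Bg$ plus an independent centered Gaussian vector, so Jensen's inequality completes the proof. ∎

Since $\log(2dN)\le2\log(2d)+\log L$, a large enough $C$ in the theorem makes $L/\log(2dN)$ as large as we wish. By stationarity, and because $2N-1\le T$, we may shift time so that the sample contains all $|t|<N$. Put $\varphi_t=(1-|t|/N)_+$ and
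$$Z_\omega(x)=\frac1N\sum_t\varphi_t\,e(-t\omega/N)\,X_t^{\mathsf T}x .$$
For $0\le t<N$ we have $\varphi_t+\varphi_{t-N}=1$. Parseval's identity and convexity therefore give, for real $x$,
$$\sum_\omega|Z_\omega(x)|^2\le\frac1N\sum_{|t|<N}\langle X_t,x\rangle^2. \tag{A.1}$$

Define the shifted Fejér kernels
$$\kappa_\omega(\vartheta)=\frac1N\sum_t\varphi_te\big(t(\vartheta-\omega/N)\big)=\Big|\frac1N\sum_{t=0}^{N-1}e\big(t(\vartheta-\omega/N)\big)\Big|^2 .$$
They satisfy $0\le\kappa_\omega\le1$ and $\sum_\omega\kappa_\omega=1$. The $\omega/N$ nearest to $\vartheta$ has $\kappa_\omega(\vartheta)\ge4/\pi^2$, so $\sum_\omega\kappa_\omega^2\ge1/7$. Since $\langle b_j,b_{j'}\rangle=\varphi_{j-j'}$, we also have $p_\omega(x)^2=\int_0^1|\hat x|^2\kappa_\omega$, for complex $x$ as well. Thus for $x\in\mathcal K_s$,
$$\sum_{\omega\in A(x)}\mathbf E|Z_\omega(x)|^2=\sum_{\omega\in A(x)}\int_0^1|\hat x|^2\kappa_\omega^2|\hat h|^2\ge\mu\Big(\frac17-\frac1{60}\Big)\ge\frac\mu8. \tag{A.2}$$

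For arbitrary $z_\omega\in\mathbb C^d$, convexity gives
$$\mathbf E\Big|\sum_\omega Z_\omega(z_\omega)\Big|^2\le M\int_0^1\Big|\sum_\omega\hat z_\omega\kappa_\omega\Big|^2\le M\sum_\omega p_\omega(z_\omega)^2=M\,\mathbf E\Big(\operatorname{Re}\sum_\omega y_\omega(z_\omega)\Big)^2 .$$
Regard the coefficients of the linear forms $Z_\omega$ and $y_\omega$ as vectors in $\mathbb R^{2Nd}$. The display shows that $\operatorname{Cov}Z\preceq M\operatorname{Cov}y$. By Lemma A.1,
$$\Big\|\sup_{x\in\mathcal K_s}\Big|\sum_{\omega\in A(x)}\big(|Z_\omega(x)|^2-\mathbf E|Z_\omega(x)|^2\big)\Big|\Big\|_{L^r}\lesssim K^2M\|D\|_{L^r}. \tag{A.3}$$

Let $D'=\sup_x\big|(\sum_{A(x)}|y_\omega|^2)^{1/2}-(2\sum_{A(x)}p_\omega^2)^{1/2}\big|$. Then $D'^2\le D\le D'^2+3D'$. By (5.1), $D'$ is an $L^{-1/2}$-Lipschitz function of $(g_\omega)$. Gaussian concentration yields
$$\|D'\|_{L^{2r}}\le\sqrt{\mathbf ED}+C\sqrt{r/L}.$$
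Take $r=c'L\ge1$, with $c'$ small in terms of $K^2M/\mu$, and apply Proposition 5.3. This makes the left side of (A.3) at most $\mu/(16e)$. By Markov's inequality, the supremum in (A.3) is at most $\mu/16$ with probability at least $1-e^{-r}$. Combining this with (A.1), (A.2) and $N\ge T/2$ proves the theorem. ∎

## B Proof of Proposition 5.1

### B.1 Two auxiliary lemmas

For $F:\mathbb Z_N\to\mathbb C$ put $\mathcal J(F)=|F|^2F/\|F\|_4^2$, with $\mathcal J(0)=0$.

**Lemma B.1.** $\|F+G\|_4^2\le\|F\|_4^2+2\operatorname{Re}\langle\mathcal J(F),G\rangle+3\|G\|_4^2$.

*Proof.* Let $S(t)=\|F+tG\|_4^4$. If $S$ vanishes somewhere, then $F$ is a real multiple of $G$ and the claim is immediate. Otherwise $(\sqrt S)''\le S''/(2\sqrt S)\le6\|G\|_4^2$ by Cauchy–Schwarz, and Taylor's formula applies. ∎

The next lemma is a form of the Barthe–Forster scaling.

**Lemma B.2.** *Let finitely many nonzero $v_i\in\mathbb R^n$ have weights $c_i>0$, with $\sum_{v_i\in V}c_i\le\dim V$ for every subspace $V$. Then there is an invertible $B$ such that the unit vectors $n_i=Bv_i/\|Bv_i\|_2$ satisfy $\sum_ic_i\langle n_i,z\rangle^2\le2$ for all unit $z$.*

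*Proof.* Minimize $\frac12\sum_ic_i\log(v_i^{\mathsf T}Pv_i)-\log\det P$ over $0\prec P\preceq I$. Take a minimizing sequence with eigenvalues $e^{-t_1}\ge\dots\ge e^{-t_n}$, whose eigenbases converge to $z_1,\dots,z_n$. Let $j(i)$ be the least $j$ with $\langle v_i,z_j\rangle\ne0$. Eventually $v_i^{\mathsf T}Pv_i\ge c\,e^{-t_{j(i)}}$, with $c>0$ fixed along the sequence.

The vectors with $j(i)\ge j$ have total weight at most $n-j+1$. Summation by parts gives $\sum_ic_it_{j(i)}\le\sum_jt_j$. So the objective is at least $\frac12\sum_jt_j-O(1)$. The $t_j$ therefore stay bounded, and a minimizer $P$ exists.

Set $B=P^{1/2}$. The right derivative of the objective at $t=0$ along the feasible path $P-tBzz^{\mathsf T}B$ equals $1-\frac12\sum_ic_i\langle n_i,z\rangle^2$. It must be nonnegative. ∎

Write $a=\hat f$ and $S_{\le k}=\{\omega:|a_\omega|\ge u_k\}$, and put $\beta_k=u_k\sum_{S_{\le k}}|a_\omega|$. Then
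$$\beta_k\le1,\qquad\sum_k\beta_k\le2,\qquad J+1\lesssim L,\qquad\|f\|_{4/3}\le\sqrt{\|f\|_1\|f\|_2}\le L^{-1/4}. \tag{B.1}$$
The *energy* of a set of frequencies is the sum of $|a_\omega|^2$ over it. We treat two ranges of levels, and leave energy at most $\varepsilon/2$ uncovered in each.

### B.2 Levels with $u_k\ge L^{-10}$

There are $O(\log L)$ such levels. Put $q=c\varepsilon^4L$ with $c$ small, and fix $k$.

**A spanning set.** Start from $I=\emptyset$. While some $\omega\in S_{\le k}$ lies outside $I+I-I$, add it to $I$. Let $F=\sum_{\omega\in I}(a_\omega/|a_\omega|)\chi_\omega$. Each new character is orthogonal to the current $\mathcal J(F)$, so Lemma B.1 gives $\|F\|_4^2\le3|I|$. Hence $u_k|I|\le\langle f,F\rangle\le L^{-1/4}\sqrt{3|I|}$, and
$$n:=|I|\le3L^{-1/2}u_k^{-2}\le3L^{20}.$$

Identify $\mathbb Z_N$ with $\{0,\dots,N-1\}$. Let $i_1,\dots,i_n$ list $I$, let $i_0=N$, and define $\operatorname{val}(v)=\sum_lv_li_l$ on $\mathbb R^{n+1}$. Each $\omega\in S_{\le k}$ equals $\operatorname{val}(v_\omega)$ for an integer vector with $\|v_\omega\|_1\le4$. Let $R$ be the span of the integer vectors $v$ with $\|v\|_1\le16$ and $\operatorname{val}(v)=0$.

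**The message.** Choose a subspace $V\supset R$ that maximizes
$$\sum_{\omega\in S_{\le k}:\,v_\omega\in V}|a_\omega|-qu_k\dim(V/R).$$
Then $V$ is spanned by $R$ and at most $\beta_k/(qu_k^2)$ of the $v_\omega$. Send $n$, a basis of $R$ made of the short vectors that define it, and these $v_\omega$ with their values. Each short vector takes $O(\log L)$ bits, and each value takes $O(\log 2N)$ bits. Summed over the levels, the cost is
$$\lesssim L^{-1/2}\log^2L+\log(2N)/q\le C_\varepsilon Q_0 .$$
The decoder now knows $V$ and the restriction of $\operatorname{val}$ to $V$. It outputs
$$\mathcal C_k=\{\operatorname{val}(v)\bmod N:\ v\in V\cap\mathbb Z^{n+1},\ \|v\|_1\le4\}.$$
This set has at most $(2n+3)^4\le L^{100}$ elements.

**The uncovered frequencies.** By maximality, every subspace $V'$ of $\mathbb R^{n+1}/V$ contains nonzero images of the $v_\omega$ of total weight $\sum|a_\omega|\le qu_k\dim V'$. Apply Lemma B.2 to the nonzero images, with weights $|a_\omega|/(qu_k)$. Write $\omega\sim_k\omega'$ if the resulting unit vectors have inner product at least $1/3$ in absolute value. Then
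$$\sum_{\omega'\sim_k\omega}|a_{\omega'}|\le18qu_k. \tag{B.2}$$

Let $E$ be the union of the sets $S_k\setminus\mathcal C_k$ over this range of levels. Regard $\alpha=|a|\mathbf 1_E$ as a function on $\mathbb Z$, and put
$$\mathcal E=\sum_{\omega_1+\omega_2=\omega_3+\omega_4}\alpha_{\omega_1}\alpha_{\omega_2}\alpha_{\omega_3}\alpha_{\omega_4}.$$
Take a quadruple that contributes, and let $k$ be the largest level index among its entries. At level $k$ we have $v_{\omega_1}+v_{\omega_2}-v_{\omega_3}-v_{\omega_4}\in R$. So the four signed images sum to zero. An entry in $S_k\setminus\mathcal C_k$ has a nonzero image. After scaling, the longest image is a signed sum of the other three, so it has correlation at least $1/3$ in absolute value with one of them. Hence two positions of the quadruple hold $\omega\sim_k\omega'$, and we order them so that $|a_{\omega'}|\le|a_\omega|$.

Fix these two positions and $\omega$, and sum over the other two entries. As a function of $\omega'$, the result is a translate or reflection of the self-convolution or the autocorrelation of $\alpha$. Both have $\ell_2$ norm $\sqrt{\mathcal E}$. Cauchy–Schwarz and (B.2) give
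$$\mathcal E\le12\sqrt{\mathcal E}\sum_\omega|a_\omega|\sum_{k:\,u_k\le|a_\omega|}\big(18qu_k|a_\omega|\big)^{1/2}\lesssim\sqrt{q\mathcal E}.$$
Thus $\mathcal E\lesssim q$.

Let $f_E=\sum_{\omega\in E}a_\omega\chi_\omega$. Each residue modulo $N$ has at most two representatives in $[0,2N-2]$, so $\|f_E\|_4^4\le2\mathcal E$. The energy of $E$ is therefore $\langle f,f_E\rangle\le L^{-1/4}(2\mathcal E)^{1/4}\le\varepsilon/2$.

### B.3 Levels with $u_k<L^{-10}$

Let $\delta=c\varepsilon^2$ and $\tau=1/(\delta\sqrt L)$. We take $L$ large enough that $\tau\le\delta/4$. Since $f$ is real, $a_{-\omega}=\overline{a_\omega}$. In this range the frequencies $0$ and $N/2$ have energy $O(L^{-20})$, and we ignore them.

For $0<\omega<N/2$, let $\phi_\omega$ be a multiple of $\pi/2$ nearest to $\arg a_\omega$. Put
$$c_\omega(j)=\cos(2\pi j\omega/N+\phi_\omega),\qquad f_\omega=2|a_\omega|c_\omega .$$
The $f_\omega$ are orthogonal, with $\|f_\omega\|_2^2=2|a_\omega|^2$ and $\langle f,f_\omega\rangle\ge\|f_\omega\|_2^2/\sqrt2$.

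**Accepting and rejecting.** Define
$$\Phi(F)=\mathbb E_j\big[\cos(\tau F)-1+\tau^2F^2/2\big]-\delta\tau^2\|F\|_2^2 .$$
Start from $F=0$ and visit the levels in order of increasing $k$. At level $k$, as long as some unused $\omega\in S_k\cap(0,N/2)$ has $\Phi(F+f_\omega)\le\Phi(F)$, *accept* it and add $f_\omega$ to $F$. Then *reject* the rest of the level, and call the current function $F_k$. Throughout, $\|F\|_2\le1$.

The final $F$ has $\Phi(F)\le0$. The function $\cos t-1+t^2/2$ is nonnegative, and it is at least $t^2/4$ for $|t|\ge3$. So $\|F\mathbf 1_{|\tau F|\ge3}\|_2^2\le4\delta$, and
$$\|F\|_2^2/\sqrt2\le\langle f,F\rangle\le3\|f\|_1/\tau+2\sqrt\delta\le5\sqrt\delta .$$
The accepted frequencies and their negatives thus have energy at most $8\sqrt\delta$. It remains to cover most of the rejected ones.

Fix $k$, and write $u=u_k$ and $G=e^{i\tau F_k}$. For a rejected $\omega$, use the inequality
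$$\cos(t+h)-\cos t\le-h\sin t-\tfrac12h^2+\tfrac12h^2(|t|+|h|)$$
together with $\|f_\omega\|_\infty^2\le2\|f_\omega\|_2^2$. This gives
$$0<\Phi(F_k+f_\omega)-\Phi(F_k)\le-\tau\langle f_\omega,\sin\tau F_k\rangle+(2\tau-\delta)\tau^2\|f_\omega\|_2^2 .$$
Hence $|\langle f_\omega,G\rangle|\ge\delta\tau|a_\omega|^2$. So at least one $\omega'\in\{\omega,-\omega\}$ satisfies
$$|\hat G(\omega')|\ge\frac u{2\sqrt L}. \tag{B.3}$$
Let $\mathcal R$ contain one such $\omega'$ for each frequency rejected at level $k$. Then $|\mathcal R|\le u^{-2}$.

Define a measure on $\mathbb Z_N$ by $\nu(\pm\omega)=\delta^3u|a_\omega|$ for every $\omega$ accepted up to level $k$. It has mass at most $\delta^3\beta_k\le1$ and vanishes on $\mathcal R$.

**Removing sumsets.** Let $\nu'$ be the restriction of $\nu$ to $\{|a_\omega|\le L^3u\}$. Its atoms are at most $L^3u^2$, and $\nu-\nu'$ has mass at most $L^{-3}$.

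Suppose that $(\nu'*\nu')(\mathcal R-h)>L^{-3}$ for some $h$. Draw two lists $P,P'$ of $n=\lfloor1/(L^3u)\rfloor$ independent samples each from $\nu'$, a draw being void with the remaining probability. Two different index pairs have the same sum with probability at most $L^3u^2$. Therefore
$$\mathbf E|\mathcal R\cap(h+P+P')|\ge n^2L^{-3}-\tfrac12n^4L^3u^2\ge\tfrac18L^{-9}u^{-2}.$$
Choose lists attaining this bound and send $h,P,P'$. Add $h+P+P'$ to $\mathcal C_k$ and delete it from $\mathcal R$.

This can be repeated at most $8L^9$ times. It adds at most $8L^3u^{-2}$ points, at cost $\lesssim L^7u$. Over all levels of this range the cost is $\lesssim L^{-3}$. Afterwards,
$$\max_h(\nu*\nu)(\mathcal R-h)\le3L^{-3}. \tag{B.4}$$

**A random Riesz product.** Put $\gamma=\delta^3u/\tau$. For each $\omega$ accepted up to level $k$, let $n_\omega$ be an independent Poisson variable with mean $2\tau|a_\omega|/\gamma$. Define
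$$\Pi=\prod_\omega(1+i\gamma c_\omega)^{n_\omega}.$$
The Poisson generating function gives $\mathbf E\Pi=G$ and
$$\mathbf E\,\Pi(j)\overline{\Pi(j')}=G(j)\overline{G(j')}\exp\Big(\sum_\omega2\nu(\omega)c_\omega(j)c_\omega(j')\Big),$$
where the sum runs over the accepted $\omega$. In particular $\mathbf E\|\Pi\|_2^2\le e$.

Let $\rho=|\hat G|^2$. This is a probability measure, and $1-\rho(0)\le\|G-1\|_2^2\le\tau^2$. Expanding the exponential,
$$\operatorname{Var}\hat\Pi(\omega)=\sum_{r\ge1}\frac1{r!}\sum_{\omega_1,\dots,\omega_r}\prod_{l=1}^r2\nu(\omega_l)\,\big|\langle Gc_{\omega_1}\cdots c_{\omega_r},\chi_\omega\rangle\big|^2\le\sum_{r\ge1}\frac{(\rho*\nu^{*r})(\omega)}{r!}.$$
The last step is Jensen's inequality, since $c_{\omega_l}$ is the average of unimodular multiples of $\chi_{\omega_l}$ and $\chi_{-\omega_l}$.

Sum this over $\mathcal R$. Because $\nu(\mathcal R)=0$, the term $r=1$ is at most $\tau^2\delta^3\beta_k=\delta\beta_k/L$. By (B.4), the other terms total at most $3L^{-3}$. Let
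$$\mathcal C=\{\omega:|\hat\Pi(\omega)|\ge u/(4\sqrt L)\}.$$
By (B.3), Chebyshev's inequality and Parseval's identity,
$$\mathbf E|\mathcal R\setminus\mathcal C|\le\frac{16(\delta\beta_k+3L^{-2})}{u^2},\qquad\mathbf E|\mathcal C|\le\frac{16eL}{u^2},\qquad\mathbf E\sum_\omega n_\omega\le\frac{\beta_k}{\delta^5Lu^2}.$$
Fix an outcome in which each of the three quantities is at most four times its bound. Send the factors of $\Pi$, using $O(\log2N)$ bits for each pair $(\omega,\phi_\omega)$. The decoder computes $\mathcal C$, adds it to $\mathcal C_k$, and closes $\mathcal C_k$ under negation.

By (B.1), the total cost is $\lesssim\delta^{-5}\log(2N)/L$. Also $|\mathcal C_k|\lesssim L^3u_k^{-2}$. The uncovered energy is $\lesssim\sqrt\delta+\delta+1/L$, which is at most $\varepsilon/2$ for $c$ small and $L$ large. ∎

## C Proof of Proposition 5.2

**Lemma C.1.** *Suppose that the decoder knows, at level $k$, a set $\mathcal C_k$ with $|\mathcal C_k|\le2L^{100}u_k^{-2}$. Every $f:\mathbb Z_N\to\mathbb C$ has a message of cost $\lesssim(\|f\|_{4/3}^2+1/L)\log L$ that determines, at each level $k$, all $\hat f(\omega)$ with $\omega\in\mathcal C_k$ to within $2u_k$.*

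*Proof.* We run the $4$-norm perceptron [12, 13] from $\Theta=0$. At level $k$, as long as there are $\omega\in\mathcal C_k$ and $\zeta\in\{\pm1,\pm i\}$ with
$$\operatorname{Re}\langle f-\mathcal J(\Theta),\zeta\chi_\omega\rangle\ge u_k,$$
add $u_k\zeta\chi_\omega/3$ to $\Theta$. By Lemma B.1, each update lowers $\|\Theta\|_4^2-2\operatorname{Re}\langle f,\Theta\rangle$ by at least $u_k^2/3$. This quantity starts at zero and is at least $-\|f\|_{4/3}^2$. So if level $k$ makes $n_k$ updates and $t_k=u_k^2n_k$, then $\sum_kt_k\le3\|f\|_{4/3}^2$. When the level ends, the Fourier coefficients of $\mathcal J(\Theta)$ are the required estimates.

The order of the updates does not affect $\Theta$, so we send only $n_k$ and their multiset. There are at most $\binom{4|\mathcal C_k|+n_k}{n_k}$ such multisets. The cost of level $k$ is thus
$$\lesssim u_k^2+t_k\log(e+8eL^{100}/t_k)\lesssim u_k^2+(t_k+L^{-2})\log L .$$
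Sum over the $J+1\lesssim L$ levels. ∎

Fix $x\in\mathcal K_s$ and write $p_\omega=p_\omega(x)$. Let $\varepsilon=10^{-3}$ and $\gamma=\varepsilon/20$. For a real standard Gaussian vector $g$, the real or the imaginary part of $g^{\mathsf T}\psi_\omega x$ has variance at least $p_\omega^2/2$.

**Locating the frequencies.** Put $f=g^{\mathsf T}\mathbf f/4$. Then $\mathbf P(|\hat f(\omega)|<\gamma p_\omega)\le5\gamma$. By (5.1) and Markov's inequality, some $g$ satisfies
$$\|f\|_2\le1,\qquad\|f\|_1\le L^{-1/2},\qquad\sum_{|\hat f(\omega)|<\gamma p_\omega}p_\omega^2\le\varepsilon .$$
Apply Proposition 5.1 with accuracy $\varepsilon\gamma^2$, and replace each $\mathcal C_k$ by its union with the earlier containers. Note that $Nu_J^2\le1/L$. Outside a set of $p^2$-mass $2\varepsilon+O(1/L)$, every $\omega$ therefore has a level $k_0$ with
$$\omega\in\mathcal C_{k_0},\qquad p_\omega\le2u_{k_0}/\gamma. \tag{C.1}$$

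**Estimating the profile.** Take $r=\lceil32\log L\rceil$ fresh Gaussian vectors $g^{(l)}$, and put
$$f_l=g^{(l)\mathsf T}\mathbf f,\qquad\tilde p_\omega^2=\frac1r\sum_l|\hat f_l(\omega)|^2,\qquad\mathcal B=\{\omega:\tilde p_\omega<p_\omega/2\}.$$
Then $\mathbf E\tilde p_\omega^2=p_\omega^2$, and the chi-square lower tail gives $\mathbf P(\omega\in\mathcal B)\le e^{-r/16}\le L^{-2}$. Also $\mathbf E\|f_l\|_{4/3}^2\le\mathbf E\|f_l\|_1\|f_l\|_2\le L^{-1/2}$, by Cauchy–Schwarz, Minkowski's inequality and (5.1). Fix an outcome with
$$\sum_\omega\tilde p_\omega^2\le4,\qquad\sum_{\omega\in\mathcal B}p_\omega^2\le4L^{-2},\qquad\sum_l\|f_l\|_{4/3}^2\le4rL^{-1/2}.$$

Send the message of Lemma C.1 for each $f_l$, at total cost $\lesssim L^{-1/2}\log^2L$. At level $k$ the decoder obtains numbers $\hat p_{k,\omega}$ within $2u_k$ of $\tilde p_\omega$, for all $\omega\in\mathcal C_k$. At level $k$ we also list the $\omega\in\mathcal B$ with $\tilde p_\omega\ge u_k$. These lists have total cost $\lesssim1/L$. The decoder can then compute
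$$A_k=\{\omega\in\mathcal C_k:3u_k\le\hat p_{k,\omega}\le\Lambda'u_k\}\setminus(\mathcal B\cup A_0\cup\dots\cup A_{k-1}),\qquad\Lambda'=12+\frac2{\gamma\sqrt\varepsilon}.$$

On $A_k$ we have $u_k\le\tilde p_\omega$ and $p_\omega\le2\tilde p_\omega\le2(\Lambda'+2)u_k$. This proves the first two claims.

For the third, let $\omega\notin\mathcal B$ satisfy (C.1), $\tilde p_\omega\le p_\omega/\sqrt\varepsilon$ and $p_\omega\ge10u_J$. At the first $k\ge k_0$ with $\tilde p_\omega\ge5u_k$, we have $\tilde p_\omega\le(\Lambda'-2)u_k$. Hence $\omega\in A(x)$. The excluded frequencies have $p^2$-mass at most $6\varepsilon+O(1/L)\le1/60$. ∎

## D Proof of Proposition 5.3

**Lemma D.1 (Offset inequality).** *Let a decoder output, at level $k$, a set $A_k$ disjoint from the earlier ones and complex numbers $(v_\omega)_{\omega\in A_k}$. Fix $\eta>0$. There is a random variable $\Xi\ge0$ with $\mathbf E\Xi\le1$ such that*
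$$\operatorname{Re}\sum_\omega v_\omega y_\omega(x)\le2\eta\|v\|_2^2+\frac C\eta\Big(\operatorname{cost}(m)+\frac{\log(2d)+\Xi}L\Big)$$
*for all messages $m$ and all $x\in\mathbb R^d$ with $\|x\|_1\le\sqrt s$ and $p_\omega(x)\le\Lambda u_k$ on each $A_k$.*

*Proof.* Each such $x$ is the mean $x_\rho$ of a distribution $\rho$ on the $2d$ vertices of the $\ell_1$ ball of radius $\sqrt s$. Fix $m$. Let $\mathcal P_k$ be the set of $\rho$ for which $x_\rho$ meets the constraints on $A_0,\dots,A_k$. These sets are compact, convex and decreasing, and they contain the uniform distribution $\rho_{-1}$. Put $\gamma=1/(2\eta L)$ and
$$\ell_k(\rho)=\operatorname{Re}\sum_{\omega\in A_k}v_\omega y_\omega(x_\rho),\qquad V_k=\max_{\rho\in\mathcal P_k}\Big[\sum_{i\le k}\ell_i(\rho)-\gamma\operatorname{KL}(\rho\|\rho_{-1})\Big].$$
Let $\rho_k$ be the maximizer, which is unique and has full support, and set $V_{-1}=0$. First-order optimality of $\rho_{k-1}$ over $\mathcal P_{k-1}\supset\mathcal P_k$ gives
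$$V_k-V_{k-1}\le\Delta_k:=\max_{\rho\in\mathcal P_k}\big[\ell_k(\rho)-\gamma\operatorname{KL}(\rho\|\rho_{k-1})\big].$$

Condition on the $g_\omega$ from earlier levels, which determine $\rho_{k-1}$. Let $v^{(k)}$ be the restriction of $v$ to $A_k$. At each vertex, $\ell_k$ is a centered Gaussian with variance $\|v^{(k)}\|_2^2/L$. Dropping the constraint, the Gibbs variational formula and Jensen's inequality bound the conditional mean of $\Delta_k$ by $\|v^{(k)}\|_2^2/(2\gamma L)=\eta\|v^{(k)}\|_2^2$.

The constraint makes $\Delta_k$ a $\Lambda u_k\|v^{(k)}\|_2$-Lipschitz function of $(g_\omega)_{\omega\in A_k}$. So with probability at least $1-e^{-t_k}$,
$$\Delta_k\le\eta\|v^{(k)}\|_2^2+\Lambda u_k\|v^{(k)}\|_2\sqrt{2t_k}\le2\eta\|v^{(k)}\|_2^2+\frac{\Lambda^2u_k^2t_k}{2\eta}. \tag{D.1}$$
This event depends on $m$ only through $m_0,\dots,m_k$. Choose $t_k=t+2\sum_{i\le k}(|m_i|+1)$. The failure probabilities, summed over all $k$ and all prefixes, are then at most $e^{-t}$. Moreover,
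$$\sum_ku_k^2t_k\lesssim\operatorname{cost}(m)+t/L. \tag{D.2}$$
Let $\Xi$ be the least $t\ge0$ for which the final bound in (D.1) holds for all prefixes. Then $\mathbf P(\Xi>t)\le e^{-t}$. To finish, sum (D.1) over $k$ and use $\sum_k\ell_k(\rho)\le V_J+\gamma\log(2d)$. ∎

Put $Q=Q_0+\log(2d)/L$. Let $w_\omega=w_\omega(x)$ equal $u_k$ on $A_k$ and zero outside $A(x)$. For $\lambda\ge4$ and $\omega\in A(x)$, split
$$|y_\omega|^2=\min\{|y_\omega|^2,\lambda^2w_\omega^2\}+(|y_\omega|^2-\lambda^2w_\omega^2)_+ .$$

**The bounded part.** The first term equals $\lambda H(w_\omega y_\omega,\lambda w_\omega^2)$, where $H(z,b)=\min\{|z|^2/b,b\}$ and $H(z,0)=0$. The function $H$ is $\sqrt5$-Lipschitz on $\mathbb C\times[0,\infty)$. The summands are independent across $\omega$, so we may symmetrize with Rademacher signs $\epsilon_\omega$.

Maurer's inequality [21] states that, for a $1$-Lipschitz $H$ and any family of vectors $z_\omega$,
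$$\mathbf E\sup\sum_\omega\epsilon_\omega H(z_\omega)\le\sqrt2\,\mathbf E\sup\sum_{\omega,l}\epsilon_{\omega l}z_{\omega l}.$$
We apply it after adding zero to the family. The law of $g_\omega$ is invariant under multiplication by $-1$ and by $i$. So the expected uniform deviation of the bounded part is
$$\lesssim\lambda\,\mathbf E\sup_x\Big(\operatorname{Re}\sum_\omega w_\omega y_\omega(x)\Big)_++\lambda^2\,\mathbf E\sup_x\Big(\sum_\omega\epsilon_\omega w_\omega^2\Big)_+ .$$
The first expectation is $\lesssim\sqrt Q$, by Lemma D.1 with $v=w$ and $\eta=\sqrt Q$. For the second, Hoeffding's inequality gives, with probability at least $1-e^{-t_k}$,
$$\sum_{\omega\in A_k}\epsilon_\omega\le\eta|A_k|+\frac{t_k}{2\eta}.$$
Multiply by $u_k^2$, take the same union bound, and use (D.2). This expectation is also $\lesssim\sqrt Q$.

**The tail part.** Its mean is at most $\sum_{A(x)}\mathbf E|y_\omega|^4/(\lambda w_\omega)^2\le8\Lambda^2/\lambda^2$. Its value is at most $R_x=\sum_{\omega\in I}|y_\omega|^2$, where $I=\{\omega\in A(x):|y_\omega|>\lambda w_\omega\}$.

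On $I$, let $z_\omega$ be a Gaussian integer nearest to $\overline{y_\omega}/w_\omega$. Elsewhere let $z_\omega=0$. Put $v_\omega=w_\omega z_\omega$. Since $|v_\omega-\overline{y_\omega}|\le|y_\omega|/4$ on $I$,
$$\operatorname{Re}\sum_\omega v_\omega y_\omega\ge\tfrac34R_x,\qquad\|v\|_2^2\le2R_x .$$

Each $z_\omega$ is zero or has modulus at least $\lambda/2$. Give such Gaussian integers probabilities proportional to $e^{-c_1|z|^2}$, and put $\zeta(\lambda)=\sum_{|z|\ge\lambda/2}e^{-c_1|z|^2}$. At each level, append to the message of $x$ a Shannon code for $(z_\omega)_{\omega\in A_k}$ under the product law. The extended message has cost $\lesssim Q+c_1\|v\|_2^2+\zeta(\lambda)$.

Lemma D.1 holds for all messages at once, so it applies to this random one. Taking $\eta=1/16$ and $c_1$ a small absolute constant,
$$\tfrac34R_x\le\tfrac12R_x+C\big(Q+\zeta(\lambda)+\Xi/L\big).$$
Hence $\mathbf E\sup_xR_x\lesssim Q+\zeta(\lambda)$.

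Altogether, $\mathbf ED\lesssim\lambda^2\sqrt Q+Q+\zeta(\lambda)+\lambda^{-2}$. Choose $\lambda$ large, and then choose $C_\delta$ so large that $Q$ is small enough. ∎

## E Proof of Theorem 4.2

Write $c=c_\varepsilon$. Since $\log(2d)\le\log(ed/s)+\log s$, one of the following two cases holds.

**Case $T\le2cs\log(ed/s)$.** For $T<d$, the kernel of any $T\times d$ matrix contains a nonzero $x$ with
$$\|x\|_2\ge c_0\min\Big\{1,\sqrt{\log(ed/T)/T}\Big\}\|x\|_1$$
[9, 11]. For $c<1/2$ we have $T<d$ and $\log(ed/T)/T\ge1/(4cs)$. So the kernel meets $\mathcal K_s$ when $c$ is small and $s$ is large.

**Case $T\le2cs\log s$.** If $T<s$, the first $s$ columns are linearly dependent and we are done. Otherwise put $n=2T$, and let $\tilde U$ be the unitary discrete Fourier transform of $(U_{-T},\dots,U_{T-1})$. For complex $x$ supported on $[0,s)$, embedding in a circular convolution gives
$$\sum_{t=0}^{T-1}|X_t^{\mathsf T}x|^2\le\sum_{\omega\in\mathbb Z_n}|\tilde U_\omega|^2|\hat x(\omega/n)|^2. \tag{E.1}$$
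For $0<\omega<T$, the $|\tilde U_\omega|^2$ are independent standard exponential variables.

Put $\delta=\varepsilon/16$ and $m=\lceil n/(\delta s)\rceil$. For large $s$, the interval $(0,T)$ contains $\gtrsim\delta s$ disjoint bands of $2m+1$ consecutive frequencies. Call a band *quiet* if $|\tilde U_\omega|^2\le\delta$ throughout it. For $c$ small, each band is quiet with probability $(1-e^{-\delta})^{2m+1}\in[s^{-1/2},1/2]$. For large $s$, a quiet band thus exists with probability at least $3/4$.

Condition on which bands are quiet. Every $|\tilde U_\omega|^2$ then has conditional mean at most $2$. Let $\omega_0$ be the center of the first quiet band, and put $x_j=s^{-1/2}e(j\omega_0/n)$ for $0\le j<s$. The weights $|\hat x(\omega/n)|^2$ sum to $n$. At cyclic distance $l$ from $\omega_0$ they are at most $n^2/(4sl^2)$, so those outside the band sum to at most $\delta n/2$.

The right side of (E.1) therefore has conditional mean at most $2\delta n=\varepsilon T/4$. It is at most $\varepsilon T$ with conditional probability at least $3/4$. On that event, the real or the imaginary part of $x$, once normalized, is the required element of $\mathcal K_s$. The overall probability is at least $9/16$. ∎

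## F Proofs for Section 6

**Proof of Corollary 6.1.** Each column of $\mathbf X$ is a $CK\sqrt M$-sub-Gaussian vector in $\mathbb R^T$. Since $d\le e^T$, all columns have squared norm $\lesssim K^2MT$ with probability at least $1-e^{-T}$.

For each $j$ and each real $a$, the process $\exp\big(a\sum_tW_tU_{t-j}-\tfrac12a^2\sigma^2\sum_tU_{t-j}^2\big)$ is a supermartingale. A union bound over $j$ and the sign of $a$ gives $\|T^{-1}\sum_tW_tX_t\|_\infty\le\lambda/2$, outside a further event of probability $\delta$.

The basic inequality for the Lasso [3] now shows that $z=\hat\theta-\theta_\star$ satisfies
$$\|z\|_1\le4\sqrt s\,\|z\|_2,\qquad T^{-1}\|\mathbf Xz\|_2^2\le3\lambda\sqrt s\,\|z\|_2 .$$
Theorem 4.1 at sparsity $\min\{16s,d\}$ yields $\|z\|_2\le96\lambda\sqrt s/\mu$. ∎

**Proof of Corollary 6.2.** Let $|S|\le s$. If $\|z_S\|_2\ge\|z_{S^c}\|_1/(2\sqrt s)$, then $\|z\|_1\le3\sqrt s\,\|z\|_2$. Theorem 4.1 at sparsity $\min\{9s,d\}$ therefore gives, for all $z$ and all such $S$,
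$$\|z_S\|_2\le\frac{\|z_{S^c}\|_1}{2\sqrt s}+\sqrt{\frac{32}{\mu T}}\,\|\mathbf Xz\|_2 .$$
This is the $\ell_2$-robust null space property of order $s$, which implies the stated bound [10, Theorem 4.22]. ∎
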